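# Teaching Thompson Sampling to Lose in Markov Games with Piecewise Stationary Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

A player who knows the rules of a Markov game can secure its maximin value without learning anything. We ask whether Thompson sampling over the opponent's policy keeps this guarantee when the opponent switches policies. For irreducible games, we determine exactly which transition dynamics allow it. If the learner's actions do not affect the state, Thompson sampling with a Dirichlet prior earns the maximin value up to $\mathcal O(\sqrt T)$, for all rewards and any number of switches. If they have any effect, there is an open set of rewards for which one switch, fixed in advance, leaves the learner $\Omega(T)$ below that value under every full-support prior. Two switches do this in almost every game whose maximin policy randomizes in at least two states. In those games, $\Theta(\log T)$ switches are necessary and sufficient to keep the learner below the value permanently. The switches can be made small enough to escape the change detector of TSMG.

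## 1 INTRODUCTION

The reason to model an opponent is to earn more than pessimistic play would. A minimal requirement is therefore that the learner should not earn less. This requirement is called safety or security [Fudenberg and Levine, 1995, Powers and Shoham, 2004]. It matters most when the assumptions behind a regret bound fail.

DiGiovanni and Tewari [2021] study Thompson sampling in a known Markov game against a player 2 who switches among stationary policies. They warn that player 2 may try to teach the learner false beliefs, and they give a Bach-or-Stravinsky example in which Thompson sampling has linear regret. Their algorithm, TSMG, adds a change detector and has low regret when switches are large and well separated. In their example, however, the learner still averages about $1/2$, while its maximin value is $1/3$. It misses an opportunity, but it gains from learning. This suggests a question: **can a switching opponent make Thompson sampling worse than the guarantee available without learning, and in which games?**

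The answer depends on control of the state. Thompson sampling is safe for all rewards if and only if player 1 has no influence on the transitions, and otherwise one switch suffices (Theorem 8). The failure does not require specially designed rewards. It occurs in almost every game whose maximin policy has at least two degrees of randomization, and it can be sustained forever (Proposition 1 and Theorem 6). Player 2 never needs to observe player 1, and it stays arbitrarily close to a single stationary policy. As a result, TSMG is also vulnerable (Corollary 9).

## 2 RELATED WORK

Without a state, the known results are positive. Fictitious play is safe along any history in which it changes its action infrequently [Fudenberg and Levine, 1995, Monderer et al., 1997]. Thompson sampling has $\mathcal O(\sqrt T)$ adversarial regret with a Gaussian model [Gopalan, 2013] and in bit prediction with a Beta prior [Lewi et al., 2020]. Our safety bound treats Dirichlet priors with states and epochs, using the perturbed-leader argument of Kalai and Vempala [2005]. Deng et al. [2019] use a change of strategy to profit from mean-based no-regret learners in general-sum matrix games. Those learners still receive their own maximin value. O'Donoghue et al. [2021] show that Thompson sampling over an unknown payoff matrix can fail. In our setting, the payoffs are known and every state is visited at a linear rate.

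The closest work is Mannor and Shimkin [2003]. They show that the best-response value against the opponent's empirical stationary policy is unattainable in general stochastic games, but attainable when the opponent alone controls the transitions. Liu et al. [2022] prove further hardness results for benchmarks defined in hindsight. Such benchmarks can exceed the maximin value, so these results leave open whether a given learner is safe. We show failure against a benchmark that a fixed policy attains, for every irreducible kernel outside the opponent-controlled class.

Algorithms designed around the value of the game can secure it against arbitrary opponents [Wei et al., 2017, Liu et al., 2026]. Fictitious play in stochastic games has been studied mainly in self-play [Schoenmakers et al., 2007, Sayin et al., 2022]. We know of no earlier characterization of when posterior sampling of an opponent's policy is safe.

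## 3 PROBLEM DESCRIPTION AND ALGORITHM

### 3.1 PRELIMINARIES

The game has $S$ states, and each player has $A\ge2$ actions. Play starts at $s_0$. In state $S_t$, players 1 and 2 simultaneously take observed actions $A_t$ and $B_t$. Player 1 receives $R_t=r(S_t,A_t,B_t)\in[0,1]$, and the next state has law $\mathcal T(\cdot|S_t,A_t,B_t)$. Player 1 knows $r$ and $\mathcal T$. Player 2's rewards play no role.

Let $\Theta$ be the set of all stationary policies of player 2, with norm $\|x\|=\max_s\sum_b|x_s(b)|$. A *schedule* is a deterministic sequence $(\theta_t)$ in $\Theta$, with $B_t\sim\theta_t(\cdot|S_t)$. A *switch* is a time at which $\theta_t\ne\theta_{t-1}$.

All games are irreducible (Assumption 1 below). A pair $(\sigma,\theta)$ of stationary policies then has a stationary distribution $\rho_{\sigma,\theta}$ and an average reward $\mu(\sigma,\theta)$. There is a unique pair $(v,h)$ with $h(s_0)=0$ such that every matrix game

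$$Q_s(a,b):=r(s,a,b)+\sum_{s'}\mathcal T(s'|s,a,b)h(s')-h(s)-v$$

has value zero [Hoffman and Karp, 1966, Filar and Vrieze, 1997]. Let $\pi^*_s$ and $\theta^*_s$ be optimal row and column strategies in $Q_s$. The number $v$ is the maximin value. By telescoping, $\pi^*$ earns at least $vT-2\|h\|_\infty$ in expectation against any opponent. We study the *shortfall*

$$\mathcal W(T):=vT-\sum_{t=0}^{T-1}R_t.$$

Since $\max_\sigma\mu(\sigma,\theta)\ge v$ for all $\theta$, the shortfall never exceeds the regret of DiGiovanni and Tewari [2021].

### 3.2 THOMPSON SAMPLING WITH AND WITHOUT CHANGE DETECTION

We write TS for the algorithm of Gopalan and Mannor [2015], run with a prior on $\Theta$ and a minimum epoch length $L\ge1$. Each epoch proceeds as follows.

1. Draw $\tilde\theta$ from the posterior given player 2's past actions.
2. Follow a deterministic stationary policy that maximizes $\mu(\cdot,\tilde\theta)$.
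3. Start a new epoch at the first visit to $s_0$ after at least $L$ steps.

TSMG also compares player 2's empirical policies in the last two epochs. It resets the posterior to the prior if their distance exceeds a threshold $\beta$.

## 4 ANALYSIS

### 4.1 NOTATION

Let $\tilde\theta_t$ and $\pi_t$ be the sample and the policy in force at time $t$. Let $N_t(s,b)$ count the times $i<t$ with $(S_i,B_i)=(s,b)$. Put $N_t(s)=\sum_bN_t(s,b)$ and $\hat\theta_t(b|s)=N_t(s,b)/N_t(s)$.

Let $I_s$ and $J_s$ be the supports of $\pi^*_s$ and $\theta^*_s$. Let $\Pi$ be the set of deterministic policies $\sigma$ with $\sigma(s)\in I_s$ for all $s$. Let $X$ be the space of perturbations $x=(x_s)$ such that each $x_s$ is supported on $J_s$ and sums to zero. For $x\in X$ and any deterministic $\sigma$, define

$$\rho_\sigma:=\rho_{\sigma,\theta^*},\qquad u_x(s,a):=(Q_sx_s)(a),\qquad F_\sigma(x):=\sum_s\rho_\sigma(s)u_x(s,\sigma(s)).$$

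Averaging the definition of $Q_s$ gives $\mu(\sigma,\theta)=v+\sum_s\rho_{\sigma,\theta}(s)(Q_s\theta_s)(\sigma(s))$. Also $Q_s\theta^*_s\le0$, with equality on $I_s$. Hence

$$\mu(\sigma,\theta^*+x)\le v+F_\sigma(x)+\mathcal O(\|x\|^2),\quad\text{with equality if }\sigma\in\Pi.\tag{1}$$

### 4.2 ASSUMPTIONS

The first assumption holds throughout. It rules out any explanation of our results by insufficient exploration.

**Assumption 1.** *Every pair of deterministic stationary policies induces an irreducible Markov chain.*

We use three standard consequences. Stationary distributions are Lipschitz in $\theta$ and bounded below by some $\rho_{\min}>0$. Solutions of Poisson's equation for rewards in $[0,1]$, normalized to vanish at $s_0$, are uniformly bounded. Finally, under any play, the hitting time of $s_0$ has a uniform geometric tail and mean at most some $H<\infty$.

The second assumption describes the games we attack. It says that a choice over which the maximin policy randomizes affects how often another such choice arises.

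**Assumption 2.** *(i) Both players have unique optimal strategies in each $Q_s$.*

*(ii) There are $\pi,\pi'\in\Pi$ that differ at exactly one state $s_1$, and a state $s_2$ with $\rho_\pi(s_2)\ne\rho_{\pi'}(s_2)$. Moreover, either $s_2\ne s_1$ and $|I_{s_2}|\ge2$, or $s_2=s_1$ and $|I_{s_1}|\ge3$.*

Unique optimal strategies are strictly complementary, and matrices with unique optimal strategies form an open dense set [Bohnenblust et al., 1950]. Thus (i) gives $(Q_s\theta_s^*)(a)<0$ for $a\notin I_s$, and so

$$\mu(\sigma,\theta^*)<v\quad\text{for }\sigma\notin\Pi.\tag{2}$$

It also gives, for each $s$,

$$x_s\mapsto(u_x(s,a))_{a\in I_s}\ \text{ is a bijection onto }\ \{u\in\mathbb R^{I_s}:\pi_s^*\cdot u=0\}.\tag{3}$$

Indeed, a nonzero vector in the kernel would perturb $\theta_s^*$ into a second optimal strategy. The map is therefore injective, so $|J_s|\le|I_s|$. Exchanging the players shows that the dimensions agree.

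Assumption 2 is generic once there is enough randomization. The proof is in Appendix A.

**Proposition 1.** *Let $S\ge2$. Apart from a Lebesgue-null set of pairs $(\mathcal T,r)$, every game with $\sum_s(|I_s|-1)\ge2$ satisfies Assumption 2.*

### 4.3 MAIN RESULTS

Suppose player 2 biases its play away from $\theta^*$, then reverses the bias until the empirical policy returns to $\theta^*$. If player 1 keeps one policy throughout, its gains and losses cancel to first order. If it changes its action at some state midway, the balance is the difference between the two actions' accumulated payoffs at that state. In a matrix game, the change occurs when this difference is zero. In a Markov game, it occurs when this difference offsets a difference in predicted future rewards. Player 2 can withdraw those future rewards before they are collected.

We first reduce the analysis to a deterministic one. Call a trajectory *$\eta$-typical up to $T$* if, for all $t\le T$:

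- **(T1)** $\big|N_t(s,b)-\sum_{i<t}\rho_{\pi_i,\theta_i}(s)\theta_i(b|s)\big|\le\eta T$ for all $s,b$.
- **(T2)** $\big|\sum_{i<t}(R_i-\mu(\pi_i,\theta_i))\big|\le\eta T$.
- **(T3)** $\|\tilde\theta_t-\hat\theta_t\|\le\eta$ if $t\ge\eta T$.

**Lemma 2.** *For every full-support prior and $\eta>0$, there are $\eta'>0$ and $T_1$ with the following property. If $T\ge T_1$, and both $L$ and the number of switches up to $T$ are at most $\eta'T$, then the trajectory of TS is $\eta$-typical up to $T$ with probability at least $1-T^{-2}$.*

The proof is in Appendix B. Near $\theta^*$, a typical trajectory is described by a single vector that moves piecewise linearly. Given a reference policy $\pi\in\Pi$, let $D_\sigma:X\to X$ multiply the component $x_s$ by $\rho_\sigma(s)/\rho_\pi(s)$.

**Lemma 3.** *Suppose Assumption 2(i) holds, and fix $K$. There is $C$ such that the following holds for all small $\delta>0$. Let $\tau\le t\le T\le2\tau$, and let the trajectory be $\delta^3$-typical up to $T$. Suppose $\theta_i=\theta^*+d_i$ with $d_i\in X$, and*

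$$\max_{i<t}\|d_i\|\le K\delta,\qquad\sum_{i<t}\|d_i\|\le K\delta^2\tau,\qquad\#\{i<t:\pi_i\ne\pi\}\le K\delta\tau.\tag{4}$$

*Define the position and the balance by*

$$y_t:=\frac1{\delta^2\tau}\sum_{i<t}D_{\pi_i}d_i,\qquad V_t:=\frac1{\delta^2\tau}\sum_{i<t}F_{\pi_i}(d_i).$$

*Then $\pi_t\in\Pi$, and*

$$F_{\pi_t}(y_t)\ge\max_{\sigma\in\Pi}F_\sigma(y_t)-C\delta,\qquad\mathcal W(t)\ge(-V_t-C\delta)\,\delta^2\tau.$$

*Proof.* We have $\rho_{\pi_i,\theta_i}=\rho_{\pi_i}+\mathcal O(\delta)$ and $\|y_t\|=\mathcal O(1)$. By (T1) and (4),

$$N_t(s)=t\rho_\pi(s)+\mathcal O(\delta\tau),\qquad N_t(s,\cdot)-N_t(s)\theta^*_s=\delta^2\tau\rho_\pi(s)\,y_{t,s}+\mathcal O(\delta^3\tau).$$

Dividing and applying (T3) gives $\tilde\theta_t=\theta^*+\delta^2(\tau/t)y_t+\mathcal O(\delta^3)$. By (2), every best response to $\tilde\theta_t$ lies in $\Pi$. For $\sigma\in\Pi$, (1) gives

$$\mu(\sigma,\tilde\theta_t)=v+\delta^2(\tau/t)F_\sigma(y_t)+\mathcal O(\delta^3),$$

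which proves the first inequality. The second follows from (T2), (1), and $\sum_{i<t}\|d_i\|^2\le K^2\delta^3\tau$. □

Next we find a belief at which player 1 is indifferent between two policies whose accumulated payoffs differ.

**Lemma 4.** *Under Assumption 2, after possibly exchanging $\pi$ and $\pi'$, there are $z,e\in X$ with the following properties. Write $D:=D_{\pi'}$ and $G:=F_{\pi'}-F_\pi$.*

*(a) The maximizers of $F_\sigma(z)$ over $\Pi$ are exactly $\pi$ and $\pi'$.*

*(b) $\kappa:=F_{\pi'}(D^{-1}z)-F_\pi(z)>0$.*

*(c) $G(e)=1$ and $De=\gamma e$ for some $\gamma>0$.*

*Proof.* Let $P(\cdot|s,a)$ be the kernel induced by $\theta^*$. For $x\in X$, let $g_x$ solve Poisson's equation for the policy $\pi$ and rewards $u_x$, with $g_x(s_0)=0$. Define

$$\Delta_x(s,a):=u_x(s,a)+\sum_{s'}P(s'|s,a)g_x(s')-g_x(s)-F_\pi(x).$$

Then $\Delta_x(s,\pi(s))=0$, and

$$F_\sigma(x)-F_\pi(x)=\sum_s\rho_\sigma(s)\Delta_x(s,\sigma(s)).\tag{5}$$

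We claim that the numbers $\Delta_x(s,a)$, for $a\in I_s\setminus\{\pi(s)\}$, are linear coordinates on $X$. There are $\dim X$ of them, so it suffices to prove injectivity. Suppose they all vanish. Averaging over $a\sim\pi_s^*$ gives $P_{\pi^*}g_x-g_x=F_\pi(x)\mathbf 1$. By irreducibility, $F_\pi(x)=0$ and $g_x$ is constant. Thus $u_x(s,\cdot)$ vanishes on $I_s$, and $x=0$ by (3).

Let $Z$ be the set on which the coordinate $(s_1,\pi'(s_1))$ is zero and all other coordinates are negative. By (5), $Z$ is a nonempty relatively open subset of the hyperplane $\ker G$, and each of its points satisfies (a).

Put $j(x):=u_x(s_1,\pi'(s_1))-u_x(s_1,\pi(s_1))$. This functional is nonzero by (3). It is not proportional to $G$:

- If $s_2\ne s_1$, then $G$ depends nontrivially on $x_{s_2}$, whereas $j$ does not.
- If $s_2=s_1$, then (3) lets us choose the two terms of $j$ freely, and $G$ gives them weights of different magnitudes.

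Hence $j(z)\ne0$ for some $z\in Z$. Exchange the policies if necessary so that $j(z)>0$. Then $\kappa=\rho_\pi(s_1)j(z)>0$, proving (b).

Since $G\neq0$, some vector $e$ supported on a single state has $G(e)=1$. Every such vector is an eigenvector of $D$ with positive eigenvalue. □

We now construct player 2's moves. Choose $\zeta\in(0,1/4)$ with $\zeta|F_\pi(z)|\le\kappa/4$. Choose a compact neighborhood $U$ of the segment $\{\lambda z:\zeta\le\lambda\le2\}$ on which $F_\sigma<F_\pi$ for every $\sigma\in\Pi\setminus\{\pi,\pi'\}$. For small $\delta$, Lemma 3 shows that whenever $y_t\in U$,

$$\pi_t\in\{\pi,\pi'\},\qquad G(y_t)<-C\delta\Rightarrow\pi_t=\pi,\qquad G(y_t)>C\delta\Rightarrow\pi_t=\pi'.\tag{6}$$

Fix a small $\alpha>0$ and put $z_0:=z-\alpha e$. The remaining parameters are chosen in the order $K,\delta,\eta,\tau$. Constants in $\mathcal O(\alpha)$ and $\mathcal O(\alpha^2)$ depend only on the game, $z$ and $e$. Constants in $\mathcal O(\delta)$ may also depend on $\alpha$ and $K$. We take $\tau$ large enough that rounding errors are $\mathcal O(\delta)$.

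A *push* $(w,\lambda)$ consists of playing $\theta^*+\delta w$ for $\lfloor\lambda\delta\tau\rfloor$ steps. Measuring time in units of $\delta\tau$ steps, its effect is as follows.

| Player 1's policy | Velocity of $y$ | Rate of change of $V$ |
|---|---|---|
| $\pi$ | $w$ | $F_\pi(w)$ |
| $\pi'$ | $Dw$ | $F_{\pi'}(w)$ |

A *loop* consists of the four pushes

$$(e,\ \alpha+\alpha/\gamma),\qquad(-D^{-1}z,\ 1-\zeta),\qquad(-e,\ \alpha+\alpha/\gamma),\qquad(z,\ 1-\zeta).$$

It crosses the indifference boundary, travels along one side, crosses again, and returns along the other side.

**Lemma 5.** *Suppose the hypotheses of Lemma 3 hold throughout a loop that starts with $\|y-z_0\|\le\alpha^2$. Then player 1 uses $\pi'$ throughout the second push and $\pi$ throughout the fourth. The loop changes $y$ by $\mathcal O(\delta)$ and decreases $V$ by at least $\kappa/2$.*

*Proof.* We follow the trajectory until its first exit from $U$, so that (6) applies. Initially $G(y)=-a$, where $a=\alpha+\mathcal O(\alpha^2)$.

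In the first push, $y$ moves along $e$, and $G(y)$ increases at rate $1$ or $\gamma$. It therefore spends time $\mathcal O(\delta)$ in the band $|G|\le C\delta$. Its rate is $1$ below the band and $\gamma$ above it. The push ends at $G(y)=a'+\mathcal O(\delta)$, where

$$a':=\gamma(\alpha+\alpha/\gamma-a)=\alpha+\mathcal O(\alpha^2).$$

The second push starts above the band. Under $\pi'$ the velocity is $-z$, which leaves $G$ unchanged. Thus player 1 keeps $\pi'$.

The third push reaches the band after time $a'/\gamma+\mathcal O(\delta)$ and ends at $G(y)=-a+\mathcal O(\delta)$. In the fourth push, player 1 uses $\pi$, the velocity is $z$, and $G$ is again unchanged.

This path stays within $\mathcal O(\alpha)$ of the segment defining $U$, so no exit occurs. The displacements of the second and fourth pushes cancel. The other two sum to a multiple of $e$ whose image under $G$ is $\mathcal O(\delta)$. Finally, the change in $V$ is

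$$-(1-\zeta)(F_\pi(z)+\kappa)+(1-\zeta)F_\pi(z)+\mathcal O(\alpha)+\mathcal O(\delta)\le-\kappa/2.\qquad\square$$

A loop restores player 1's beliefs while reducing its reward. Half of a loop already produces a linear shortfall, and repeated loops make the shortfall permanent.

**Theorem 6.** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon>0$. There is $c>0$ such that the following hold for TS with any full-support prior. All policies in the schedules are within $\varepsilon$ of $\theta^*$.*

*(a) For each horizon $T$ there is a schedule with two switches, independent of the prior and of $L$, such that $P(\mathcal W(T)\ge cT)\to1$ whenever $L=o(T)$.*

*(b) For each fixed $L$ and $\xi>0$, there are a time $T_0$ and a single infinite schedule, with $\mathcal O(\log T)$ switches up to time $T$, such that*

$$P\big(\mathcal W(T)\ge cT\text{ for all }T\ge T_0\big)\ge1-\xi.$$

*Proof.* Let $\theta^0:=\theta^*+\delta^2z_0$. We have $z_0\in U$ and $G(z_0)=-\alpha$. By (1) and (2), $\pi$ is the unique best response to $\theta^0$ for small $\delta$. All policies below are within $\mathcal O(\delta)$ of $\theta^*$.

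(a) Player 2 plays $\theta^0$ until time $\tau$, then performs the first two pushes of a loop. Choose $\tau$ so that they end at $T$, up to rounding. By Lemma 2, we may assume that the trajectory is $\eta$-typical, with $\eta\le\delta^3$ as small as we wish.

For $\delta\tau\le t\le\tau$, (T1) and (T3) give $\tilde\theta_t=\theta^0+\mathcal O(\eta/\delta)$. Thus $\pi_t=\pi$ on this interval. It follows that (4) holds for $\tau\le t\le T$, with $K$ independent of $\delta$, and that

$$y_\tau=z_0+\mathcal O(\delta),\qquad V_\tau=F_\pi(z_0)+\mathcal O(\delta).$$

By the proof of Lemma 5, player 1 uses $\pi'$ in the second push. Therefore

$$V_T=F_\pi(z)-(1-\zeta)(F_\pi(z)+\kappa)+\mathcal O(\alpha)+\mathcal O(\delta)\le-\kappa/3.\tag{7}$$

Lemma 3 now gives $\mathcal W(T)\ge\kappa\delta^2T/8$.

(b) Let $M$ bound both $\max_\sigma|F_\sigma(z_0)|$ and the change in $V$ during any part of one loop. Choose an integer $k$ with $k\kappa/4\ge3M+2$. Put $\tau_n:=2^n\tau_0$. Player 2 plays $\theta^0$, except that at each time $\tau_n$ it performs $k$ consecutive loops with $\tau=\tau_n$.

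For large $\tau_0$, Lemma 2 shows that the trajectory is $\eta$-typical up to every $2\tau_n$, with probability at least $1-\sum_n(2\tau_n)^{-2}\ge1-\xi$. We work on this event.

We prove by induction on time that every loop satisfies the hypotheses of Lemma 5, and that after time $\delta\tau_0$ player 1 uses $\pi$ outside the loops. Part (a) covers times up to $\tau_0$. Let $t\in[\tau_n,2\tau_n]$, and normalize with $\tau=\tau_n$. Since $\sum_{m\le n}\tau_m\le2\tau_n$, the induction hypothesis gives (4) with $K$ independent of $n$ and $\delta$.

Suppose no loop is partly completed at time $t$. We compare $\sum_{i<t}D_{\pi_i}d_i$ with $\delta^2tz_0$. The initial $\delta\tau_0$ steps contribute an error $\mathcal O(\delta^3\tau_0)$. Each loop at scale $\tau_m$ contributes $\mathcal O(\delta^3\tau_m)$ by Lemma 5, and it replaces $\mathcal O(\delta\tau_m)$ terms equal to $\delta^2z_0$. Summing the geometric series gives

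$$y_t=(t/\tau_n)z_0+\mathcal O(\delta),$$

uniformly in $n$. If a loop starts at $t$, then $t/\tau_n=1+\mathcal O(\delta)$, so Lemma 5 applies. Otherwise $y_t\in U$ and $G(y_t)\le-\alpha+\mathcal O(\delta)$, so $\pi_t=\pi$ by (6). This completes the induction.

Now take $n\ge1$ and any $t\in[\tau_n,2\tau_n]$. Steps outside the loops contribute at most $2M$ to $V_t$, and an unfinished loop contributes at most $M$. Completed loops contribute negatively, and those at scale $\tau_{n-1}$ contribute at most $-k\kappa/4$. Hence $V_t\le-2$, and Lemma 3 gives $\mathcal W(t)\ge\delta^2\tau_n\ge\delta^2t/2$. □

**Remark 7.** The order $\log T$ in (b) is necessary. Suppose the schedule equals $\theta$ on $[\lambda T,T]$ and the trajectory is $\lambda$-typical. For $t\ge\sqrt\lambda\,T$, (T1) and (T3) give $\tilde\theta_t=\theta+\mathcal O(\sqrt\lambda)$, so $\mu(\pi_t,\theta)\ge v-\mathcal O(\sqrt\lambda)$. By (T2), $\mathcal W(T)\le\mathcal O(\sqrt\lambda)\,T$. If the number of switches is $o(\log T)$ along a subsequence, then for every $\lambda$ there are arbitrarily late intervals of this form to which Lemma 2 applies. The event in (b) then has probability zero for every $c>0$. The same calculation shows that a linear shortfall requires at least one switch.

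We can now classify the transition kernels.

**Theorem 8.** *Let $\mathcal T$ satisfy Assumption 1.*

*(a) Suppose $\mathcal T(\cdot|s,a,b)$ never depends on $a$. Then TS with independent Dirichlet priors at the states satisfies*

$$\mathbb E\,\mathcal W(T)\le2(L+H)\sqrt{SAT}+\mathcal O(L)$$

*for every reward function and every schedule. The implied constant depends only on $\mathcal T$ and the prior.*

*(b) Otherwise, there is a nonempty open set of reward functions for which the conclusion of Theorem 6(a) holds with one switch.*

*Proof.* Part (a) is proved in Appendix C. For (b), we first show that one switch suffices if the conclusions of Lemma 4 hold together with

$$G(D^{-1}z)<0.\tag{8}$$

Replace the two pushes in Theorem 6(a) by the single push $(-D^{-1}z_0,\,1-\zeta)$. Under $\pi'$, the velocity is $-z_0$, and $G(y)$ increases at rate $\alpha$. Under $\pi$, it increases at rate at least $-G(D^{-1}z)/2$, provided $\alpha$ is small.

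Initially $G(y)=-\alpha+\mathcal O(\delta)$. While $y\in U$, player 1 can use $\pi$ only when $G(y)\le C\delta$. It therefore uses $\pi$ for total time $\mathcal O(\alpha)$. After time $\lambda\le1-\zeta$, the position is $(1-\lambda)z+\mathcal O(\alpha)$, so it stays in $U$. Equation (7) follows as before.

It remains to construct the rewards. By hypothesis, there are a fully mixed $\theta^*$ and a state $s_1$ at which two actions have different transition laws against $\theta^*$. Let $\pi$ and $\pi'$ take these actions at $s_1$ and agree elsewhere. Their transition matrices differ in exactly one row, and that row has positive stationary weight. Hence $\rho_\pi\ne\rho_{\pi'}$.

Label the policies so that $\rho_{\pi'}(s_1)\ge\rho_\pi(s_1)$. Some $s_2\ne s_1$ then has $\omega:=\rho_\pi(s_2)-\rho_{\pi'}(s_2)>0$. Set $m_{s_2}=1$, and take small $m_s>0$ for $s\notin\{s_1,s_2\}$. Put

$$q:=\frac{\sum_{s\ne s_1}(\rho_\pi(s)-\rho_{\pi'}(s))m_s}{\rho_\pi(s_1)+\rho_{\pi'}(s_1)}>0.$$

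Define $u(s_1,\pi(s_1))=-q$, $u(s_1,\pi'(s_1))=q$, and $u(s,\pi(s))=m_s$ for $s\ne s_1$. Give all other entries a large negative value. Each vector $u(s,\cdot)$ has entries of both signs, so it is orthogonal to some fully mixed $\pi_s^*$. Let

$$Q_s:=\tfrac14\big(\mathrm{Id}-\mathbf 1\pi_s^{*\top}\big)\big(\mathrm{Id}-\theta_s^*\mathbf 1^\top\big),\qquad r(s,a,b):=\tfrac12+Q_s(a,b)\in(0,1).$$

Then $Q_s\theta_s^*=0$, $\pi_s^{*\top}Q_s=0$, and $Q_s$ has rank $A-1$. Thus $v=1/2$, $h=0$, and the optimal strategies are unique. By (3), $u=u_z$ for some $z\in X$.

The choice of $q$ gives $G(z)=0$. The large negative entries make every other policy worse than $\pi$ and $\pi'$. Also $\kappa=2q\rho_\pi(s_1)>0$, and $e$ is obtained as in Lemma 4. As the small numbers $m_s$ tend to zero,

$$G(D^{-1}z)\to\omega\left(\frac{\rho_\pi(s_1)}{\rho_{\pi'}(s_1)}-\frac{\rho_\pi(s_2)}{\rho_{\pi'}(s_2)}\right)<0.$$

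So (8) holds when they are small enough.

Finally, $(v,h)$ is bounded and unique, hence continuous in $r$. Nearby rewards therefore have unique, fully mixed optimal strategies, and $F_\sigma$, $G$ and $D$ vary continuously. Replace $z$ by $z-G(z)e/G(e)$ and rescale $e$. This restores $G(z)=0$ and $G(e)=1$, and the strict inequalities persist. □

The attacks use TS only through typicality. Player 2 can therefore smooth its switches to avoid detection.

**Corollary 9.** *Suppose $\beta\in(0,2]$, $L\beta^2/\log T\to\infty$, and $L/\beta=o(T)$. Then Theorems 6(a) and 8(b) hold for TSMG, using schedules that depend on $L$ and $\beta$ and have $\mathcal O(1/\beta)$ switches. If $\beta$ is constant, the numbers of switches remain two and one, respectively.*

*Proof.* Divide each switch into $\lceil8/\beta\rceil$ equal increments, spaced $4L$ steps apart. For constant $\beta$, instead take $\varepsilon\le\beta/8$ and keep the schedule. In both cases every switch has size at most $\beta/4$, and only $o(T)$ steps have been modified. Apply Lemma 2 with $\eta/2$. With probability tending to one, the trajectory of TS is $\eta$-typical for the original schedule, so the shortfall bound holds.

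On the event constructed in Appendix B, every completed epoch has length between $L$ and $2L$. Two consecutive epochs thus contain at most one switch. By (9), their empirical policies differ by at most $\beta/4+\mathcal O(\sqrt{\log T/L})<\beta$. The detector never fires, so TSMG coincides with TS. □

This is consistent with the regret bound of DiGiovanni and Tewari [2021], which requires every switch to be larger than $2\beta$. Without that condition, TSMG can fail to earn even the maximin value.

## 5 EXAMPLES

### 5.1 REPEATED GAMES WITH MEMORY

Consider matching pennies, or any payoff matrix with unique optimal strategies that are not pure. With a memoryless opponent model there is one state, and Theorem 8(a) shows that TS is safe.

Now let the state record the last $m\ge1$ joint actions, as in the experiments of DiGiovanni and Tewari [2021]. To satisfy Assumption 1, replace the record at each step by a uniformly random one with probability $p\in(0,1)$. Payoffs do not depend on the state, so $h=0$ and every $Q_s$ is the original matrix minus $v$.

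Player 1's action enters the next record. Two policies in $\Pi$ that differ at one state therefore have different stationary distributions, and these distributions must differ in at least two states. Assumption 2 holds. By Theorem 6, adding noisy memory to the opponent model allows a fixed schedule to beat TS at matching pennies indefinitely.

### 5.2 LOSING ALMOST THE ENTIRE VALUE

A large switch can remove nearly all of player 1's reward. Fix $\varepsilon\in(0,1/2)$ and put $p=\varepsilon^2/6$. There are two states and three actions.

- State $s_1$ pays $1$ and returns to $s_0$ with probability $p$.
- At $s_0$, player 1's actions $1,2,3$ pay $1-\varepsilon$, $\mathbb I[b=1]$ and $0$, respectively.
- From $s_0$, the game moves to $s_1$ with probability $1$ if $(a,b)=(3,1)$, and with probability $p\varepsilon$ otherwise.

Action 1 shows that $v\ge1-\varepsilon$. Writing $y=\theta(1|s_0)$, the three actions have losses $1-\mu$ equal to

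$$\frac{\varepsilon}{1+\varepsilon},\qquad\frac{1-y}{1+\varepsilon},\qquad\frac1{1+y/p+(1-y)\varepsilon}\le\frac py.$$

Let player 2 play $b=1$ for $\varepsilon T$ steps and $b=2$ afterward. On a typical trajectory, TS uses action 2 through almost all of the first phase, so $N_{\varepsilon T}(s_0,1)\ge\varepsilon T/2$. Every later sample has $y\ge\varepsilon/3$. Action 3 then appears better than action 1, so action 1 is never used.

Against $b=2$, actions 2 and 3 both average $\varepsilon/(1+\varepsilon)$. With probability tending to one, TS earns at most $2\varepsilon T$, although it could have guaranteed $(1-\varepsilon)T$.

## 6 DISCUSSION

In irreducible Markov games, Thompson sampling with a Dirichlet opponent model is safe for all rewards exactly when the learner cannot influence the state. Any influence permits a one-switch attack for an open set of rewards. Almost every game with two degrees of randomization permits a permanent attack. Changing to another full-support prior does not help. The attacks also apply if the sample is replaced by the empirical policy itself, since the trajectories remain typical.

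The constant $c$ in Theorem 6 can be small, and we have not optimized it. We do not classify individual games with $\sum_s(|I_s|-1)\le1$. Some are safe, such as those in which one policy is the unique best response to every $\theta$. Priors on lower-dimensional families and games that are not irreducible, including repeated games with noiseless memory, are also outside our results.

## A PROOF OF PROPOSITION 1

Almost every kernel is strictly positive. Consider the semialgebraic set of tuples $(\mathcal T,Q,h,v)$ such that $\mathcal T$ is positive, every $Q_s$ has value zero, and $h(s_0)=0$. For fixed $\mathcal T$, its dimension is $S(A^2-1)+(S-1)+1=SA^2$. Thus it has the same dimension as the space of games. The polynomial map $r=Q-\mathcal Th+h+v$ reaches every game with a positive kernel, and it sends semialgebraic sets of smaller dimension to null sets.

Matrices without unique optimal strategies form a nowhere dense semialgebraic set that is invariant under adding constants. Tuples violating Assumption 2(i) therefore have smaller dimension.

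Now fix $Q$ satisfying (i), with $\sum_s(|I_s|-1)\ge2$. This fixes $\theta^*$ and $\Pi$. Choose $\pi,\pi',s_1,s_2$ meeting the support conditions in (ii). The difference $\rho_{\pi'}(s_2)-\rho_\pi(s_2)$ is a rational function of $\mathcal T$. To see that it is not identically zero, make all transitions uniform except those from $(s_1,\pi'(s_1))$, and let those favor $s_2$. Its zero set thus has smaller dimension for each such $Q$. The tuples violating (ii) have smaller dimension as well. □

## B PROOF OF LEMMA 2

Let $\phi(s,a,b)$ be either $r$ or the indicator of a fixed pair $(s,b)$. Let $\bar\phi_i$ be its stationary mean under $(\pi_i,\theta_i)$. Let $g_i$ solve the corresponding Poisson equation, with $g_i(s_0)=0$. The variables

$$\phi(S_i,A_i,B_i)-\bar\phi_i+g_i(S_{i+1})-g_i(S_i)$$

are bounded martingale differences. Player 1 changes policy only at $s_0$, where every $g_i$ vanishes. The $g$ terms therefore telescope except at player 2's switches. Azuma's inequality and a union bound show that, with probability at least $1-T^{-3}$,

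$$\Big|\sum_{i\in I}\big(\phi(S_i,A_i,B_i)-\bar\phi_i\big)\Big|\le C_0\big(\sqrt{|I|\log T}+\ell_I\big)\tag{9}$$

for all these $\phi$ and all intervals $I\subseteq[0,T]$. Here $\ell_I$ counts the switches in $I$.

For small $\eta'$ and large $T$, this gives (T1) and (T2). It also gives

$$\min_sN_t(s)\ge\rho_{\min}\eta T/4\quad\text{for }\eta T/2\le t\le T.\tag{10}$$

By the geometric tail of the hitting time, with probability at least $1-T^{-3}$ every epoch that starts by time $T$ has length at most $L+\mathcal O(\log T)$.

For (T3) we follow Diaconis and Freedman [1990]. Consider a time $t\le T$ at which the count bound in (10) holds. Relative to its maximum, the likelihood of $\theta$ is

$$\exp\Big(-\sum_sN_t(s)\,\mathrm{KL}\big(\hat\theta_t(\cdot|s)\,\|\,\theta(\cdot|s)\big)\Big).$$

Put $\lambda=\rho_{\min}\eta^3/64$. By Pinsker's inequality, this quantity is at most $\exp(-2\lambda T)$ when $\|\theta-\hat\theta_t\|>\eta/2$. It is at least $\exp(-\lambda T)$ on the set $\exp(-\lambda)\hat\theta_t+(1-\exp(-\lambda))\Theta$.

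That set contains a ball in $\Theta$ of fixed radius. By compactness and full support, its prior mass is at least some $m>0$ independent of $\hat\theta_t$. A sample drawn at time $t$ is therefore within $\eta/2$ of $\hat\theta_t$, except with probability $\exp(-\lambda T)/m$. Take a union bound over epoch starts.

Finally, let $t\ge\eta T$, and let $t'$ be the start of its epoch. For small $\eta'$ and large $T$, we have $t'\ge\eta T/2$ and

$$\|\hat\theta_t-\hat\theta_{t'}\|\le\frac{2(t-t')}{\min_sN_{t'}(s)}\le\frac\eta2.$$

This proves (T3). The total failure probability is at most $T^{-2}$ for large $T$. □

## C PROOF OF THEOREM 8(a)

Since player 1 does not affect transitions, a best response maximizes the expected immediate reward separately at each state. The path $(S_t,B_t)_{t\ge0}$ can be generated before any posterior samples are drawn, and it determines the epochs. We first condition on this path.

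For $n\in(0,\infty)^A$, let $\Gamma$ have independent $\mathrm{Gamma}(n_b,1)$ coordinates. Its normalization has law $\mathrm{Dirichlet}(n)$. Let $a_s(\Gamma)$ maximize $\sum_br(s,a,b)\Gamma_b$. Almost surely, ties occur only between identical rows. Define

$$\Phi_s(n):=\mathbb E\max_a\sum_br(s,a,b)\Gamma_b,\qquad f_s(n,b):=\mathbb E\,r(s,a_s(\Gamma),b).$$

Let $\mathbf 1_b$ be the $b$th unit vector. The density ratio of $\mathrm{Gamma}(k+1,1)$ to $\mathrm{Gamma}(k,1)$ at $x$ is $x/k$. Their total variation distance is thus at most $1/(2\sqrt k)$, and

$$|f_s(n+\mathbf 1_{b'},b)-f_s(n,b)|\le\frac1{2\sqrt{n_{b'}}}.\tag{11}$$

Let $E$ be an independent standard exponential variable. Then $\Gamma+E\mathbf 1_b$ has parameter $n+\mathbf 1_b$. Comparing the two maxima gives

$$\Phi_s(n+\mathbf 1_b)-\Phi_s(n)\le\mathbb E\big[E\,r(s,a_s(\Gamma+E\mathbf 1_b),b)\big]=f_s(n+2\mathbf 1_b,b).\tag{12}$$

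The equality holds because $x\exp(-x)$ is the $\mathrm{Gamma}(2,1)$ density.

Let $n_0$ be the prior parameters, and put $n_t:=n_0+N_t$. Define $\Phi_t:=\sum_s\Phi_s(n_t(s,\cdot))$ and $\chi_t:=n_t(S_t,B_t)^{-1/2}$. If $t'$ is the start of the epoch containing $t$, then $\mathbb E[R_t\mid\text{path}]=f_{S_t}(n_{t'}(S_t,\cdot),B_t)$. By (11) and (12),

$$\Phi_{t+1}-\Phi_t\le\mathbb E[R_t\mid\text{path}]+\sum_{i=t'}^t\chi_i.$$

Sum over $t<T$ and take expectations. The term $\chi_i$ appears once for each remaining step of its epoch. Given the path through time $i$, the expected number of such steps is at most $L+H$. Moreover,

$$\sum_{i<T}\chi_i\le\sum_{s,b}\Big(n_0(s,b)^{-1/2}+2\sqrt{N_T(s,b)}\Big)\le2\sqrt{SAT}+\mathcal O(1).$$

Since $\Phi_0\le\sum_{s,b}n_0(s,b)$, we obtain

$$\mathbb E\sum_{t<T}R_t\ge\mathbb E\,\Phi_T-2(L+H)\sqrt{SAT}-\mathcal O(L).$$

By Jensen's inequality and $r\ge0$,

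$$\Phi_T\ge\sum_s\max_a\sum_bN_T(s,b)r(s,a,b)\ge\sum_{t<T}\sum_a\pi^*_{S_t}(a)\,r(S_t,a,B_t).$$

The law of the path does not depend on player 1's policy. The last expression therefore has the same expectation as the total reward of $\pi^*$, which is at least $vT-2\|h\|_\infty$. □
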